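# Sharp Mixture Laws for Label Noise Cleaning via Bernoulli Random Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Mislabeled observations can be sought by drawing $M$ Bernoulli random subsets of $N$ observations and scoring each observation by the mean of a statistic over the subsets containing it. Liu, Jin and Han (2026) derived a normal mixture limit for these scores when the statistic is the unobservable label noise level and $M\ge N^{\eta}$. We prove a finite-sample mixture law for every statistic with finite kurtosis $\kappa$, including the cross-validation error of any classifier. The mean squared Cramér distance to the mixture is at most of order $\kappa/M+(1+\log\kappa)/N$, and this order is optimal in all three parameters. For the label noise level, we find the necessary and sufficient condition on $M$ for almost sure convergence, and we correct the center and variance of the limit. We also determine the best separation attainable with $M$ subsets, and give an explicit cut point that attains it for histogram classifiers when the clean labels are deterministic.

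## 1 Introduction

A supervised classifier is learned from labeled examples, and in many applications some of the labels are wrong. Such errors can reduce predictive accuracy, to an extent that depends on the classifier (Cannings et al., 2020). One remedy is to make the learning algorithm robust. Another is to remove suspicious observations before training, often by comparing classifiers fitted on different subsamples (Brodley and Friedl, 1999).

Liu et al. (2026) proposed a method of the second kind. They draw $M$ Bernoulli subsets with inclusion probability $q$, and average the cross-validation error over the subsets containing a given observation. Their main result, Corollary 2.1, concerns an idealized score in which the error is replaced by the label noise level. It states that, if $M\ge N^\eta$ for some $\eta>0$, the empirical distribution of the scores converges almost surely to a mixture of two asymptotically normal marginal laws. The convergence is obtained for fixed smooth test functions. Both components shrink to the same point, so these functions cannot resolve the mixture. The passage to observable scores rests on an approximate linear model.

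This paper establishes the mixture law at the scale of its components, for an arbitrary subset statistic and with the optimal rate. It therefore applies directly to cross-validation errors, with no assumption on the classifier. For the label noise level, the condition $M\ge N^\eta$ is replaced by $M/\log N\to\infty$, which is necessary and sufficient when $M$ is nondecreasing. At this finer scale the mixture of marginal laws is not the correct limit. The components share a random shift, and their variance is smaller by the factor $1-q$.

We then use the law to study cleaning. We bound the separation achievable by any statistic to which the law applies, and show that the label noise level attains the bound. For stable classifiers we obtain a closed-form cut point and its exact limiting cleaning rates. The stability condition is verified for histogram classifiers without smoothness assumptions on the data.

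Several other lines of work are related. The scores are close to the sample reuse estimator of Banzhaf values, whose estimation error was bounded by Wang and Jia (2023). Their means are first-order Fourier coefficients, as in Saunshi et al. (2023). For linear statistics, similar scores are thresholded in quantitative group testing (Feige and Lellouche, 2020). With Gaussian designs and $M\asymp N$, their normal behavior is the first step of state evolution (Bayati and Montanari, 2011). Empirical distributions of correlated Gaussian variables were studied through averaged correlations by Azriel and Schwartzman (2015) and Delattre and Roquain (2016), and we use that idea as well. Our statistic may depend on the subset in any way, and $M/N$ is unrestricted.

Section 2 states the mixture law and applies it to label noise levels. Section 3 treats cross-validation errors and the cut point. Section 4 gives the histogram example, and Section 5 concludes. All proofs are in the Supplementary Material below.

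## 2 Setting and the mixture law for subset averages

### 2.1 Noisy data, Bernoulli subsets and scores

Let $D$ consist of $N$ independent observations $z=(x,y)\in\mathbb R^p\times[K]$ from $P=\pi_1P_1+\pi_2P_2$, where $\pi_1,\pi_2>0$. The clean part $D_1$ comes from $P_1$ and the noisy part $D_2$ from $P_2$. Put $\hat\pi_i=\#D_i/N$. Throughout Section 2 we condition on $D_1$ and $D_2$. In asymptotic statements we assume $\hat\pi_i\to\pi_i$, which holds almost surely.

Fix $q\in(0,1)$. A Bernoulli subset is $B=\{z:\xi_z=1\}$, where the $\xi_z$ are independent $\mathrm{Be}(q)$ variables. Constants $c,C>0$ depend only on $q$ unless stated otherwise.

**Definition 2.1 (Subset statistic).** A subset statistic is a real random variable $f=f(B,\omega)$, where $\omega$ is auxiliary randomness independent of $B$. We assume that $f$ has mean $\mu$ and variance $\sigma^2\in(0,\infty)$, and write
$$Y=\frac{f-\mu}{\sigma},\qquad \kappa=\mathbb EY^4,\qquad \mu_z=\mathbb E[f\mid z\in B].$$

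The variable $\omega$ accounts for random folds and randomized training. Let $(B_m,f_m)$, $1\le m\le M$, be independent copies of $(B,f)$, and let $\bar f=M^{-1}\sum_mf_m$. The score $\tilde f_z$ is the mean of those $f_m$ for which $z\in B_m$. If there are none, set $\tilde f_z=\bar f$.

**Definition 2.2 (Standardized scores).** Put
$$s^2=\frac{(1-q)\sigma^2}{qM},\qquad U_z=\frac{\tilde f_z-\bar f}{s},\qquad \theta_z=\frac{\mu_z-\mu}{s}.$$
With $\Phi$ the standard normal distribution function, define
$$F_N(t)=\frac1N\sum_{z\in D}\mathbb I\{U_z\le t\},\qquad G_N(t)=\frac1N\sum_{z\in D}\Phi(t-\theta_z).$$

We compare distribution functions in the Cramér distance $d_2(F,G)=(\int(F-G)^2)^{1/2}$ and the Kolmogorov distance $d_\infty(F,G)=\sup|F-G|$.

### 2.2 A mixture law for an arbitrary subset statistic

**Theorem 2.1.** *Let $M,N\ge1$, and put $\delta=\kappa/M+(1+\log\kappa)/N$.*

*(a) Every subset statistic with $\kappa<\infty$ satisfies*
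$$\mathbb E\,d_2(F_N,G_N)^2\le C\delta,\qquad \mathbb E\,d_\infty(F_N,G_N)^3\le C\delta .$$

*(b) For every $\kappa_0\ge3$ there is a subset statistic with $\kappa\le\kappa_0$ and*
$$\mathbb E\,d_2(F_N,G_N)^2\ge c\min\Big\{1,\ \frac{\kappa_0}{M}+\frac{1+\log\kappa_0}{N}\Big\}.$$

*(c) If $\mathbb E\exp(Y^2/K_0^2)\le2$, then for every $\varepsilon>0$ there are $c_1,C_1>0$, depending only on $q,K_0,\varepsilon$, such that*
$$\mathbb P\{d_\infty(F_N,G_N)>\varepsilon\}\le C_1\exp(-c_1\min\{M,N\}).$$

If $f$ takes values in $[0,1]$, then $\kappa\le\sigma^{-2}$. Hence, for the cross-validation error of any classifier on any dataset with $\sigma>0$,
$$\mathbb E\,d_2(F_N,G_N)^2\le C\Big(\frac1{M\sigma^2}+\frac{1+\log\sigma^{-2}}N\Big).$$

The theorem also holds for the scores in any fixed part $A\subset D$, with $\#A$ in place of $N$. Indeed, the indicators outside $A$ can be absorbed into $\omega$ without changing $U_z$, $\theta_z$ or $\kappa$.

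### 2.3 The empirical distribution of $\{\tilde l_z\}_{z\in D}$ and the limit of separation

The label noise level is $l(B)=\#(B\cap D_2)/\#B$, with $l(\emptyset)=\hat\pi_2$. This is the normalization used in Lemma 2.1 of Liu et al. (2026).

**Lemma 2.1.** *For $f=l$ and $N\ge2$, we have $\mu=\hat\pi_2$ and*
$$\mu_z-\mu=\Delta\,(\mathbb I\{z\in D_2\}-\hat\pi_2),\qquad \Delta=\frac{1-q-(1-q)^N}{q(N-1)}.$$
*As $N\to\infty$, $\sigma^2\sim(1-q)\pi_1\pi_2/(qN)$ and $Y$ converges in law to $\mathcal N(0,1)$. The hypothesis of Theorem 2.1(c) holds with a fixed $K_0$ for all large $N$.*

Thus $G_N$ has two components, whose means differ by $\Delta/s\sim\sqrt{M/(N\pi_1\pi_2)}$. Let $L_i$ be the marginal law of $\tilde l_z$ for $z\in D_i$.

**Corollary 2.1.** *Let $f=l$ and $M=M_N$.*

*(a) $d_\infty(F_N,G_N)\to0$ in probability if and only if $M_N\to\infty$.*

*(b) The convergence is almost sure if*
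$$\sum_N\exp(-\varepsilon M_N)<\infty\quad\text{for every }\varepsilon>0. \tag{2.1}$$
*If the subsets are drawn independently for different $N$, this condition is also necessary. For nondecreasing $M_N$, it is equivalent to $M_N/\log N\to\infty$.*

*(c) If $M_N\to\infty$, then the Kolmogorov distance between the empirical distribution of $\{\tilde l_z\}$ and $\pi_1L_1+\pi_2L_2$ exceeds a positive constant with probability tending to one.*

The marginal variance of a score is asymptotically $s^2/(1-q)$. A fraction $q$ of it comes from the common term $\bar l$, which moves the whole histogram without widening it. An independent coupling of the scores misses this effect. Fixed test functions do not detect it, so part (c) is compatible with Lemma 2.4 of Liu et al. (2026).

Suppose now that observations with scores above a cut point $t$ are removed. Let $r_{\rm clean}(t)$ be the fraction of $D_1$ retained, and $r_{\rm noise}(t)$ the fraction of $D_2$ removed.

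**Corollary 2.2.** *Let $M/N\to\lambda\in[0,\infty]$. For every sequence of subset statistics with $\delta\to0$,*
$$\sup_t\{r_{\rm clean}(t)+r_{\rm noise}(t)\}\le2\,\Phi\Big(\frac12\sqrt{\frac{\lambda}{\pi_1\pi_2}}\Big)+o_{\mathbb P}(1).$$
*Equality holds for $f=l$ whenever $M\to\infty$.*

Both rates can therefore tend to one only if $M/N\to\infty$, and for $f=l$ this suffices. For example, with $\pi_2=0.2$ and $M=4N$, the midpoint cut gives both rates the limit $\Phi(2.5)\approx0.994$.

## 3 Identifying noisy observations from averaged cross-validation errors

### 3.1 A linear model for $\{\tilde e_z\}_{z\in D}$

From now on, probabilities include the randomness of $D$. Fix $k\ge2$. Split $B$ at random, independently of the data, into $k$ folds whose sizes differ by at most one. Let $\hat h_j$ be the classifier trained on $B$ without fold $j$. Let $e_{\rm cv}(B)$ be the average over $j$ of its error rate on fold $j$. When $\#B<k$, choose $\hat h_j$ and $e_{\rm cv}\in[0,1]$ arbitrarily.

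The learning rule may be randomized and may depend on $N$. Write $\tilde e_z$ and $\bar e$ for the scores and overall mean of $e_{\rm cv}$, and put $R(h)=P\{h(x)\ne y\}$.

**Assumption 3.1 (Convergence and risk stability).** There is a fixed classifier $h_P$ with $\rho=R(h_P)\in(0,1)$ such that, for each $j$,
$$\mathbb E\,P\{\hat h_j(x)\ne h_P(x)\}\to0,\qquad N\,\mathbb E\operatorname{Var}(R(\hat h_j)\mid D)\to0 .$$

The second condition holds if $\mathbb E(R(\hat h_j)-\rho)^2=o(1/N)$. Section 4 shows that such a fast rate is not required.

Let $D^h$ be the set of observations misclassified by $h_P$. Define $l^h$ like $l$, with $D^h$ in place of $D_2$.

**Lemma 3.1.** *Under Assumption 3.1, $\bar e\to\rho$ in probability. For any $M=M_N$,*
$$\frac1N\sum_{z\in D}\mathbb E\big[(\tilde e_z-\bar e)-(\tilde l^h_z-\bar l^h)\big]^2=o\Big(\frac1{MN}+\frac1{N^2}\Big).$$

The centered linear model thus has slope one. Its regressor measures disagreement with $h_P$, which may differ from label noise. The proof uses the usual asymptotic linearity decomposition of cross-validation error; see Bayle et al. (2020).

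### 3.2 An explicit cut point and its cleaning rates

**Definition 3.1 (Cut point $e^*$).** Put
$$W_z=\bar e+\frac{qN}{1-q}(\tilde e_z-\bar e),\qquad e^*=\bar e+\frac{1-q}{qN}\Big(\frac12-\bar e\Big).$$
An observation is removed when $\tilde e_z>e^*$, or equivalently when $W_z>1/2$.

**Theorem 3.1.** *Let Assumption 3.1 hold and $M/N\to\lambda\in(0,\infty]$. Put*
$$\rho_i=P_i\{h_P(x)\ne y\},\qquad \tau^2=\rho(1-\rho)/\lambda,\qquad \alpha=\Phi(-1/(2\tau)),$$
*with $\tau=\alpha=0$ if $\lambda=\infty$. For $i=1,2$, the empirical distribution of $\{W_z\}_{z\in D_i}$ converges weakly in probability to*
$$(1-\rho_i)\,\mathcal N(0,\tau^2)+\rho_i\,\mathcal N(1,\tau^2).$$
*Consequently, in probability,*
$$r_{\rm clean}(e^*)\to(1-\rho_1)(1-\alpha)+\rho_1\alpha,\qquad r_{\rm noise}(e^*)\to\rho_2(1-\alpha)+(1-\rho_2)\alpha .$$

## 4 Example: the histogram classifier

Partition $\mathbb R^p$ into cubes of side $b_N$, where $b_N\to0$ and $Nb_N^p\to\infty$. In each cube, predict the most frequent training label, breaking ties toward the smallest label.

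**Lemma 4.1.** *Suppose that the most probable label $h^*(x)$ under $P$ is unique for almost every $x$, and that $R(h^*)>0$. Then the histogram classifier satisfies Assumption 3.1 with $h_P=h^*$.*

**Corollary 4.1.** *Let $K=2$, and let labels be flipped independently with probability $\pi_2\in(0,1/2)$. Suppose that $P_1(y=1\mid x)\ne1/2$ almost everywhere, and let $R^*$ be the Bayes error of $P_1$. Use the histogram classifier and let $M/N\to\lambda\in(0,\infty]$. Then both $r_{\rm clean}(e^*)$ and $r_{\rm noise}(e^*)$ converge in probability to*
$$(1-R^*)(1-\alpha)+R^*\alpha .$$
*If $R^*=0$, their sum attains the bound of Corollary 2.2. If $\lambda=\infty$, their sum tends to $2-2R^*$, and no cleaning method based on $D$ has a larger limiting expected sum.*

For $\lambda=\infty$, the method asymptotically removes the labels that disagree with the Bayes classifier. Bahri et al. (2020) identified the same target for a nearest neighbor filter.

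## 5 Conclusions

Scores from Bernoulli sampling follow a normal location mixture for every subset statistic, with the optimal Cramér error given in Theorem 2.1. For label noise levels, the conditions for convergence and for separation are exact. For stable classifiers, the observable scores have two components and an explicit cut point.

We do not claim that the Kolmogorov rate in Theorem 2.1(a) is optimal. That theorem covers the SVM, CART and 1-NN classifiers used by Liu et al. (2026), but we have not established the two-component limit of Section 3 for them. We have also not analyzed their stepwise refinement.

## Supplementary Material

### S.1 Preliminary lemmas

Write $F=F_N$, $G=G_N$ and $\Lambda=1+\log\kappa$. Put
$$\gamma=\sqrt{\frac{1-q}q},\qquad \chi_z=\frac{\xi_z-q}{\sqrt{q(1-q)}},\qquad a_z=\mathbb E[Y\chi_z].$$
The $\chi_z$ are bounded, independent, centered and of variance one. They satisfy $\xi_z/q=1+\gamma\chi_z$ and $\chi_z^2=1+\beta\chi_z$ for a constant $\beta$. Hence $\mathbb E[Y\mid z\in B]=\gamma a_z$ and $\theta_z=\sqrt M a_z$. Bessel's inequality gives $\sum_za_z^2\le1$.

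Define
$$S_z=\frac1{\sqrt M}\sum_m\chi_{z,m}Y_m,\qquad V_z=\frac1{\sqrt M}\sum_m\chi_{z,m},\qquad \tilde Y_z=\frac{\tilde f_z-\mu}\sigma,\qquad \bar Y=\frac{\bar f-\mu}{\sigma}.$$
Let $H$ be the empirical distribution function of the $S_z$. We always have $\sum_m\xi_{z,m}(Y_m-\tilde Y_z)=0$. Rearranging this identity, with $\Omega_z=1+\gamma V_z/\sqrt M$, gives
$$U_z=S_z-V_z\tilde Y_z,\qquad \Omega_z\tilde Y_z=\bar Y+\frac{\gamma S_z}{\sqrt M},\qquad \Omega_zU_z=S_z-V_z\bar Y. \tag{S.1}$$

**Lemma S.1.** *Without any condition on $\kappa$,*
$$\frac1N\sum_z\mathbb E(U_z-S_z)^2\le\frac CM+\frac CN\sum_za_z^2,\qquad \frac1N\sum_z\mathbb EU_z^2\le C\Big(1+\frac MN\Big).$$

*Proof.* Condition on $(\xi_{z,m})_m$, and let $T=\sum_m\xi_{z,m}$. If $T\ge1$, then $\tilde Y_z$ averages $T$ independent variables with mean $\gamma a_z$ and variance at most $1/q$. If $T=0$, its second moment is at most $1/(1-q)$. By (S.1),
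$$\mathbb E(U_z-S_z)^2\le\gamma^2a_z^2+C\,\mathbb E\frac{V_z^2}{T+1}.$$
Now use Cauchy–Schwarz, $\mathbb EV_z^4\le C$ and $\mathbb E(T+1)^{-2}\le2/(qM)^2$. The second claim follows from the first and $\mathbb ES_z^2\le C+Ma_z^2$. ∎

Let $\mathcal W$ be the quadratic Wasserstein distance. The case $F_2=G$ of the next lemma is the one-dimensional inequality of Peyre (2018).

**Lemma S.2.** *For distribution functions $F_1,F_2$ with finite second moments,*
$$d_2(F_1,G)\le d_2(F_2,G)+\mathcal W(F_1,F_2).$$

*Proof.* For $0<u<1$, put $J_u(v)=2\int_{G^{-1}(u)}^v(G(t)-u)\,dt$. Since $0<G'\le1$, we have $J_u\ge0$ and $J_u''\le2$. Thus $0\le J_u(v)+wJ_u'(v)+w^2$ for all $w$. It follows that $(J_u')^2\le4J_u$, so $\sqrt{J_u}$ is 1-Lipschitz.

Integrating $2|G(t)-u|$ over the region between the graphs of $F_i$ and $G$, in either order, gives
$$d_2(F_i,G)^2=\int_0^1J_u(F_i^{-1}(u))\,du.$$
Apply Minkowski's inequality and $\mathcal W(F_1,F_2)^2=\int_0^1(F_1^{-1}-F_2^{-1})^2$. ∎

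The next lemma follows the standard proof of the level-$d$ inequalities. We use hypercontractivity (O'Donnell, 2014, Chapter 10): a real multilinear polynomial $Q$ of degree at most $d$ in the $\chi_z$ satisfies
$$\|Q\|_r\le\Big(\frac{r-1}{\min\{q,1-q\}}\Big)^{d/2}\|Q\|_2\qquad(r\ge2).$$

**Lemma S.3.** *If $Q$ is a complex multilinear polynomial of degree at most $d\in\{1,2\}$, then $\|YQ\|_2^2\le C\Lambda^d\|Q\|_2^2$. If $Z$ is real and $|Z|\le Y^2$, then*
$$\sum_z(\mathbb EZ\chi_z)^2\le C\Lambda,\qquad \sum_{z\ne z'}(\mathbb EZ\chi_z\chi_{z'})^2\le C\Lambda^2 .$$

*Proof.* Treat real and imaginary parts separately. Take $r=2\Lambda$. Interpolation between $L^1$ and $L^2$ gives $\|Y^2\|_{r/(r-1)}\le\kappa^{1/r}\le2$. By Hölder's inequality,
$$\mathbb E[Y^2Q^2]\le2\|Q\|_{2r}^2\le C\Lambda^d\|Q\|_2^2.$$
Therefore $|\mathbb EZQ|\le\|Y\|_2\|YQ\|_2\le C\Lambda^{d/2}\|Q\|_2$. Take for $Q$ the projection of $Z$ onto the monomials of degree $d$. ∎

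Write $\hat H$ and $\hat G$ for the characteristic functions of $H$ and $G$.

**Lemma S.4.** *There is $c_0>0$ such that, if $\delta\le1$ and $|t|\le t_*:=c_0\sqrt{M/\kappa}$, then*
$$\mathbb E|\hat H(t)-\hat G(t)|^2\le C\delta\min\{1,t^2\}.$$

*Proof.* Put $u=t/\sqrt M$ and $v_z=\operatorname{Var}(\chi_zY)=1+\beta\,\mathbb E[Y^2\chi_z]-a_z^2$. Lemma S.3 gives
$$\sum_z(v_z-1)^2\le C\Lambda,\qquad \sum_{z\ne z'}\operatorname{Cov}(\chi_zY,\chi_{z'}Y)^2\le C\Lambda^2 .$$
Call $z$ regular if $v_z\ge1/2$. Call a pair regular if its members are distinct and regular and $\operatorname{Var}((\chi_z-\chi_{z'})Y)\ge1/2$. If only the last condition fails, the covariance exceeds $1/4$. Since $\Lambda\le N$, there are at most $C\Lambda$ irregular points and $CN\Lambda$ irregular pairs.

If $|X|\le C|Y|$, the characteristic function of $X-\mathbb EX$ at $u$ is
$$1-\tfrac12\operatorname{Var}(X)u^2+O(\sqrt\kappa\,|u|^3),$$
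because $\mathbb E|Y|^3\le\sqrt\kappa$. For small $c_0$, its modulus is at most $\exp(-u^2/8)$ whenever $\operatorname{Var}X\ge1/2$. We also use $|a^M-b^M|\le M|a-b|\max\{|a|,|b|\}^{M-1}$.

*Bias.* For regular $z$, these facts give
$$\big|\mathbb E\exp(it(S_z-\theta_z))-\exp(-t^2/2)\big|\le C\big(|v_z-1|t^2+\sqrt{\kappa/M}\,|t|^3\big)\exp(-t^2/8).$$
For every $z$, the left side is at most $C\min\{1,t^2\}$. Averaging yields
$$|\mathbb E\hat H(t)-\hat G(t)|\le C\sqrt\delta\min\{1,t^2\}.$$

*Variance.* Covariances below are Hermitian. Each $|\operatorname{Cov}(\exp(itS_z),\exp(itS_{z'}))|$ is at most $C\min\{1,t^2\}$, because $\operatorname{Var}S_z\le C$. Thus irregular pairs contribute at most $C\Lambda N^{-1}\min\{1,t^2\}$ to $\operatorname{Var}\hat H(t)$.

For a regular pair, the covariance is a difference of two $M$th powers. Its modulus is at most $CM\exp(-t^2/8)|\Gamma_{zz'}|$, where
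$$\Gamma_{zz'}=\operatorname{Cov}(\exp(iu\chi_zY),\exp(iu\chi_{z'}Y)).$$
Let $\nu$ be the law of $\chi_z$. Since $\nu$ has two atoms,
$$\exp(iu\chi_zY)=A+\chi_zA_1,\qquad A=\int \exp(iuvY)\,\nu(dv),\quad A_1=\int v\exp(iuvY)\,\nu(dv).$$
Here $|A-1|\le u^2Y^2/2$ and $|A_1|\le|uY|$. With $A_0=A-\mathbb EA$, we obtain $\|A_0\|_2\le\sqrt\kappa\,u^2$ and
$$|\Gamma_{zz'}|\le\|A_0\|_2^2+|\mathbb E\chi_zA_1\bar A_0|+|\mathbb E\chi_{z'}A_1\bar A_0|+\big|\mathbb E\chi_z\chi_{z'}|A_1|^2\big|+|\mathbb E\chi_zA_1||\mathbb E\chi_{z'}A_1|.$$

Sum over $z\ne z'$ and divide by $N^2$. The first term contributes at most $\kappa u^4$. The fourth contributes at most $Cu^2\Lambda/N$ by Lemma S.3, and the fifth at most $u^2/N$ by Bessel's inequality. For the second and third, choose unimodular $c_z$ so that $Q=N^{-1}\sum_zc_z\chi_z$ satisfies
$$\frac1N\sum_z|\mathbb E\chi_zA_1\bar A_0|=\mathbb E[QA_1\bar A_0].$$
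By Lemma S.3, this is at most
$$|u|\,\|YQ\|_2\|A_0\|_2\le C|u|^3\sqrt{\kappa\Lambda/N}\le C(\kappa u^4+\Lambda u^2/N).$$
Regular pairs therefore contribute at most $C(\kappa t^4/M+\Lambda t^2/N)\exp(-t^2/8)$. This proves the lemma. ∎

### S.2 Proof of Theorem 2.1

**(a)** Suppose first that $\delta>1$. Couple $U_z$ with $\theta_z$ plus an independent standard normal variable. Lemmas S.1 and S.2 give $\mathbb E\,d_2(F,G)^2\le\mathbb E\,\mathcal W(F,G)^2\le C$.

Now let $\delta\le1$. Let $\zeta$ have density proportional to $(\sin(v/4)/v)^4$. It has finite variance, and its characteristic function vanishes outside $[-1,1]$. Let $H^*$ and $G^*$ be the convolutions of $H$ and $G$ with the law of $\zeta/t_*$. Both $\mathcal W(H,H^*)$ and $\mathcal W(G,G^*)$ are at most $C/t_*$. Two applications of Lemma S.2 give
$$d_2(F,G)\le d_2(H^*,G^*)+\mathcal W(F,H)+C/t_* .$$
By Plancherel's identity and Lemma S.4,
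$$\mathbb E\,d_2(H^*,G^*)^2\le\frac1{2\pi}\int_{-t_*}^{t_*}\frac{\mathbb E|\hat H(t)-\hat G(t)|^2}{t^2}\,dt\le C\delta.$$
Lemma S.1 gives $\mathbb E\,\mathcal W(F,H)^2\le C\delta$, and $t_*^{-2}\le C\delta$. This proves the first bound.

Since $F$ is monotone and $G$ is 1-Lipschitz, $d_\infty(F,G)^3\le3\,d_2(F,G)^2$. This proves the second bound. The same arguments apply with $H$ in place of $F$.

**(b)** We give two examples. Both have all $a_z=0$, so $G=\Phi$.

*The term in $M$.* Let $f=Y=\sqrt{\kappa_0/3}\,Ig$, where $I\sim\mathrm{Be}(3/\kappa_0)$, $g\sim\mathcal N(0,1)$ and $B$ are independent. Then $\kappa=\kappa_0$. Condition on the subsets and the $I_m$, and put $J=\sum_mI_m$. If $J=0$, then $F$ is a point mass and $d_2(F,\Phi)\ge c$.

If $J\ge1$, condition also on the direction of the vector $(g_m)_{I_m=1}$. The vector $(U_z)$ is then a fixed vector multiplied by $\varrho$, where $\varrho^2$ is chi-squared with $J$ degrees of freedom. Write $F^{(r)}$ for $F$ when $\varrho=r$. For $r'>r$, a change of variables gives
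$$d_2(F^{(r')},\Phi)=\sqrt{r'/r}\;d_2\big(F^{(r)},\Phi(r'\cdot/r)\big).$$
Consequently,
$$d_2(F^{(r)},\Phi)+d_2(F^{(r')},\Phi)\ge d_2\big(\Phi,\Phi(r'\cdot/r)\big)\ge c\min\{1,r'/r-1\}.$$
For independent copies $\varrho,\varrho'$, the probability that $\varrho'/\varrho\ge1+J^{-1/2}$ is positive for each $J$. It has a positive limit by the central limit theorem. Jensen's inequality now gives
$$\mathbb E\,d_2(F,\Phi)^2\ge c\,\mathbb E(J+1)^{-1}\ge c\min\{1,\kappa_0/M\}.$$

*The term in $N$.* Put $\delta_0=\min\{1,(1+\log\kappa_0)/N\}$. By the first example, we may assume $\kappa_0/M\le\eta\delta_0$, for a small constant $\eta$ to be chosen.

There is $p_0\in(0,1)$ such that a sum of any $n\ge1$ of the $\chi_z$ is at least $\gamma\sqrt n$ with probability at least $p_0$. This again follows from positivity and the central limit theorem. Put $\bar\chi=N^{-1}\sum_z\chi_z$. Splitting $D$ into $j\le N$ nearly equal blocks shows that
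$$E=\{\bar\chi\ge\gamma\sqrt{j/(2N)}\}\quad\text{satisfies}\quad\mathbb P(E)\ge p_0^j.$$
Take $j=\min\{N,\lfloor\log\kappa_0/\log(1/p_0)\rfloor\}$, and let $E$ be the sure event if $j=0$. In either case, $\mathbb P(E)\ge1/\kappa_0$ and $\mathbb E[\bar\chi^2\mid E]\ge c\delta_0$.

Let $f=Y=\pm\mathbb P(E)^{-1/2}\mathbb I_E$, with an independent fair sign. Then $\kappa\le\kappa_0$, $\|Y^3\|_2\le\kappa_0$ and $\|Y\bar\chi\|_2^2\ge c\delta_0$. The characteristic function $\varphi$ of $\chi_zY$ is real and does not depend on $z$. It satisfies $\varphi(u)\ge1-Cu^2$. Hence, with $u=t/\sqrt M$, we have $\varphi(u)^{M-1}\ge1/2$ for $0<t\le t_0$, where $t_0\le1$ depends only on $q$.

The conditional expectation of $\operatorname{Im}\hat H(t)$ given round $m$ is
$$\varphi(u)^{M-1}\frac1N\sum_z\sin(u\chi_{z,m}Y_m).$$
These $M$ projections are centered and orthogonal. Therefore, if $\eta$ is small,
$$\|\operatorname{Im}\hat H(t)\|_2\ge\tfrac12\big(t\|Y\bar\chi\|_2-Ct^3\kappa_0/M\big)\ge ct\sqrt{\delta_0}.$$
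Since $\hat\Phi$ is real, Plancherel's identity gives $\mathbb E\,d_2(H,\Phi)^2\ge c\delta_0$. Lemma S.1 gives $\mathbb E\,\mathcal W(F,H)^2\le C/M\le C\eta\delta_0$. For small $\eta$, Lemma S.2 transfers the lower bound to $F$.

**(c)** Constants may now depend on $q,K_0,\varepsilon$. Put $n=\min\{M,N\}$ and $\eta=\varepsilon/16$. We may assume that $n$ is large. Call an event *likely* if its complement has probability at most $C\exp(-cn)$.

Choose a smooth nonincreasing function $g$ that equals one on $(-\infty,0]$ and zero on $[\eta,\infty)$. Put $\Psi_t=N^{-1}\sum_zg(S_z-t)$, and reveal the rounds one at a time. The $m$th Doob martingale difference is obtained by conditionally centering
$$\frac1N\sum_z\big\{g_z(\chi_{z,m}Y_m/\sqrt M)-g_z(0)\big\}.$$
Here $g_z$ is an average of translates of $g$, determined by the earlier rounds. By Taylor's formula, the displayed quantity has modulus at most
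$$\frac{|Y_m|}{\sqrt M}\Big|\frac1N\sum_zg_z'(0)\chi_{z,m}\Big|+\frac{CY_m^2}{M}.$$
The average over $z$ is conditionally sub-Gaussian with norm at most $C/\sqrt N$. A product of two sub-Gaussian variables is sub-exponential, whatever their dependence. Thus the martingale difference has conditional sub-exponential norm at most $C/\sqrt{Mn}$.

Its conditional moment generating function at $\vartheta$ is therefore at most $\exp(C\vartheta^2/(Mn))$ for $|\vartheta|\le c\sqrt{Mn}$. Multiply these bounds and take $\vartheta$ to be a small multiple of $\pm n$. This shows that $|\Psi_t-\mathbb E\Psi_t|\le\eta$ is likely for each $t$.

Part (a) gives $\mathbb E\,d_\infty(H,G)\le\eta$ for large $n$. Since $\Psi_{t-\eta}\le H(t)\le\Psi_t$, the event $|H(t)-G(t)|\le3\eta$ is likely. Applying this at the quantiles of $G$ of levels $\eta,2\eta,\dots$ shows that $d_\infty(H,G)\le4\eta$ is likely.

It remains to pass to $F$. Put $v_0=\eta^{-1/2}$. The following three events are likely.

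1. At most $2\eta N$ indices have $|V_z|>v_0$. The $V_z$ are independent with variance one, so Hoeffding's inequality applies.
2. $|\bar Y|\le\eta/(4v_0)$, by sub-Gaussianity.
3. At most $9\eta N$ indices have $|S_z|>\eta\sqrt M/(4v_0\gamma)$. Indeed, $G$ has second moment at most $1+M/N$, so it gives this region mass at most $C/n\le\eta$.

For every remaining index, $\Omega_z\ge1/2$, and (S.1) gives
$$|U_z-S_z|\le2v_0\big(|\bar Y|+\gamma|S_z|/\sqrt M\big)\le\eta.$$
Thus $H(t-\eta)-11\eta\le F(t)\le H(t+\eta)+11\eta$ for all $t$. It follows that $d_\infty(F,G)\le16\eta=\varepsilon$. ∎

### S.3 Proofs for Section 2.3

**Proof of Lemma 2.1.** Put $u_z=\mathbb I\{z\in D_2\}-\hat\pi_2$. Given $\#B=n$, the subset is uniform, so $\mu=\hat\pi_2$ and
$$\mathbb E[l-\mu\mid z\in B,\ \#B=n]=u_z\frac{N-n}{n(N-1)}.$$
The formula for $\Delta$ follows from $\mathbb E[1/\#B\mid z\in B]=(1-(1-q)^N)/(qN)$.

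For $B\ne\emptyset$,
$$\sqrt N(l-\mu)=\frac{qN}{\#B}\cdot\frac\gamma{\sqrt N}\sum_zu_z\chi_z .$$
This converges in law to $\mathcal N(0,\gamma^2\pi_1\pi_2)$. For $0<t\le\sqrt N$, Hoeffding's inequality gives
$$\mathbb P\{\sqrt N|l-\mu|>t\}\le\mathbb P\{\#B<qN/2\}+2\exp(-ct^2)\le3\exp(-ct^2).$$
For larger $t$ the probability is zero. This tail bound gives convergence of the variance and the required exponential moment. ∎

**Proof of Corollary 2.1.** Sufficiency in (a) and (b) follows from Theorem 2.1(c) and the Borel–Cantelli lemma. If $M_N$ is nondecreasing, (2.1) forces $N\exp(-\varepsilon M_N)\to0$ for every $\varepsilon>0$, and hence $M_N/\log N\to\infty$. The converse is immediate.

Suppose that $M$ is constant along a subsequence. Then $G_N\to\Phi$ along it. With probability bounded away from zero, all $|Y_m|\le\gamma/(2\sqrt M)$, and then all $|U_z|\le1$. Convergence in probability therefore fails. This proves (a).

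For necessity in (b), we may thus assume $M_N\to\infty$. Suppose that the series (2.1) diverges for some $\varepsilon$. It still diverges when restricted to those $N$ with $M_N\le N^{1/4}$. We consider only these $N$, along which $G_N\to\Phi$.

Let $\Xi$ be the $N\times M$ matrix $(\chi_{z,m})$. With probability at least $1-2M^2\exp(-cN^{1/3})$, all entries of $N^{-1}\Xi^{\mathsf T}\Xi-I$ have modulus at most $N^{-1/3}$. Hence, almost surely, $\|\Xi\|_{\rm op}^2/N\le1+o(1)$.

Choose $0<\eta\le1/8$ with $4\eta\log3\le\varepsilon$, and put
$$E_N=\Big\{\sum_mY_m^2\le(1-\eta)M\Big\}.$$
For large $N$, $\mathbb P\{|Y|\le1/2\}\ge1/3$. Require the first $\lceil4\eta M\rceil$ responses to satisfy this bound. By Chebyshev's inequality, the remaining squares sum to at most $(1-3\eta)M$ with probability at least $1/2$. These two independent events imply $E_N$, so $\mathbb P(E_N)\ge\exp(-\varepsilon M)/6$. By the second Borel–Cantelli lemma, infinitely many $E_N$ occur almost surely.

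Along these indices, the operator norm bound and (S.1) give
$$\frac1N\sum_z(\Omega_zU_z)^2\le\frac{1+o(1)}M\sum_m(Y_m-\bar Y)^2\le1-\eta+o(1),\qquad \frac1N\sum_zV_z^2\le1+o(1).$$
Thus $\Omega_z=1+o(1)$ for all but $o(N)$ indices. If $F_N\to\Phi$, the empirical law of $\Omega_zU_z$ would also tend to $\Phi$. This contradicts lower semicontinuity of the second moment, and proves (b).

For (c), symmetry within $D_i$ and Lemma S.3 give
$$\operatorname{Var}(Y\mid z\in B)=1+\gamma\,\mathbb E[Y^2\chi_z]-\gamma^2a_z^2\to1.$$
Apply the Berry–Esseen theorem conditionally on the number of subsets containing $z$. It shows that $L_i$ is within $o(1)$ of $\mathcal N(\mu_z,s^2/(1-q))$ in Kolmogorov distance. After a common affine change of variable, the two distributions in (c) are therefore within $o_{\mathbb P}(1)$ of
$$\Pi_d=\pi_1\mathcal N(0,1)+\pi_2\mathcal N(d,1)\qquad\text{and}\qquad\Pi_d*\mathcal N\Big(w,\frac q{1-q}\Big),$$
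where $d=\Delta/s$ and $w$ is random.

The distance between these laws is bounded below uniformly in $d\ge0$ and $w$. Otherwise, take a sequence along which it tends to zero. If $d$ stays bounded along a subsequence, so must $w$. A further subsequence then gives two equal laws with different variances. If $d\to\infty$, the largest masses of a unit interval tend to
$$\max_i\pi_i\,\{2\Phi(1/2)-1\}\qquad\text{and}\qquad\max_i\pi_i\,\{2\Phi(\sqrt{1-q}/2)-1\},$$
which differ. Both cases are impossible. ∎

**Proof of Corollary 2.2.** Apply Theorem 2.1(a) separately to $D_1$ and $D_2$. Put $v=(t-\bar f)/s$. Uniformly in $t$, the quantity $r_{\rm clean}+r_{\rm noise}-1$ is within $o_{\mathbb P}(1)$ of the average, over $z\in D_1$ and $z'\in D_2$, of
$$\Phi(v-\theta_z)-\Phi(v-\theta_{z'})\le2\Phi\Big(\frac{|\theta_z|+|\theta_{z'}|}2\Big)-1.$$
By Cauchy–Schwarz and $\sum_z\theta_z^2\le M$, the average of $|\theta_z|+|\theta_{z'}|$ is at most $\sqrt{M/(N\hat\pi_1\hat\pi_2)}$. Concavity of $\Phi$ on $[0,\infty)$ gives the bound. For $f=l$, Lemma 2.1 shows that the midpoint of the two component means attains it. ∎

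### S.4 Proofs for Section 3

**Proof of Lemma 3.1.** Put $r=e_{\rm cv}-l^h$ and $\ell_h(z)=\mathbb I\{h(x)\ne y\}$. Let $Q_j$ be the empirical measure of fold $j$. On the event $\#B\ge qN/2$, for large $N$,
$$r=\frac1k\sum_j(Q_j-P)(\ell_{\hat h_j}-\ell_{h_P})+\Big(\frac1k\sum_jQ_j\ell_{h_P}-l^h\Big)+\frac1k\sum_j(R(\hat h_j)-\rho).$$
Given the index sets and $\hat h_j$, fold $j$ is an independent sample from $P$. Each summand of the first term therefore has second moment at most
$$CkN^{-1}\,\mathbb E\,P\{\hat h_j\ne h_P\}=o(1/N).$$
The second term is $O(1/N)$ because the folds are balanced. The event $\#B<qN/2$ has exponentially small probability, and $|r|\le1$.

Hence $r$ differs from the third term by a variable with second moment $o(1/N)$. Assumption 3.1 now gives $\mathbb E\operatorname{Var}(r\mid D)=o(1/N)$. Apply the second bound of Lemma S.1 to $r$, conditionally on $D$:
$$\frac1N\sum_z\mathbb E[(\tilde r_z-\bar r)^2\mid D]\le C\operatorname{Var}(r\mid D)\Big(\frac1M+\frac1N\Big).$$
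This is also true when the variance is zero. Scores are linear in the statistic, so taking expectations gives the claimed bound.

Finally, $|R(\hat h_j)-\rho|\le P\{\hat h_j\ne h_P\}$, so $\mathbb E|r|\to0$. Also $\mathbb E|l^h-\rho|\to0$. Thus $\mathbb E|\bar e-\rho|\to0$. ∎

**Proof of Theorem 3.1.** Let $\hat\rho=\#D^h/N$, and put $W_z^h=\hat\rho+\gamma^{-2}N(\tilde l^h_z-\bar l^h)$. Lemma 3.1 and $\lambda>0$ give
$$\frac1N\sum_z(W_z-W_z^h)^2\to0\quad\text{in probability}.$$
Condition on the data. Almost surely $\hat\rho\to\rho$, and the fraction of $D_i$ lying in $D^h$ tends to $\rho_i$. Lemma 2.1, applied to $l^h$, gives $\gamma^{-2}N\Delta\to1$ and $\gamma^{-2}Ns\to\tau$. With $U_z$ and $\theta_z$ defined for $l^h$,
$$W_z^h=\mathbb I\{z\in D^h\}+o(1)+(\tau+o(1))(U_z-\theta_z),$$
uniformly in $z$.

On each of the four cells $D_i\cap D^h$ and $D_i\setminus D^h$, the value $\theta_z$ is constant. On each cell of positive limiting proportion, Theorem 2.1(a) shows that the empirical law of $U_z-\theta_z$ tends to $\Phi$. The other cells are negligible. This proves the mixture limit. The limit has no atom at $1/2$, so the cleaning rates converge as stated. ∎

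### S.5 Proofs for Section 4

**Proof of Lemma 4.1.** Constants may depend on $q$ and $k$. Put $k'=1-1/k$ and $\bar n=k'qN$. When $\#B\ge k$, the training size $\nu$ satisfies $|\nu-k'\#B|\le1$. Given $\nu$, the training observations are independent draws from $P$.

For $|n-\bar n|\le N^{0.6}$, Stirling's formula gives
$$\mathbb P\{\nu=n\}\le\frac C{\sqrt N}\exp\Big(-\frac{(n-\bar n)^2}{2k'(1-q)\bar n}\Big)\le C\,\mathbb P\{\mathrm{Poi}(\bar n)=n\}.$$
The remaining sizes have total probability $o(1/N)$. Moreover, $\mathbb E\operatorname{Var}(R(\hat h_j)\mid D)\le\mathbb E(R(\hat h_j)-a)^2$ for every constant $a$. Take $a$ to be the mean risk for a Poisson training size. It then suffices to prove, for that training size,
$$\operatorname{Var}R(\hat h)=o(1/N),\qquad \mathbb E\,P\{\hat h\ne h^*\}\to0.$$

For a cube $A$ of positive mass $w_A$, put
$$w_{A,y}=P(A\times\{y\}),\qquad d_{A,y}=\max_{y'}w_{A,y'}-w_{A,y},\qquad t_{A,y}=\bar n\,d_{A,y}^2/w_A.$$
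The label counts in all cubes are independent Poisson variables. A Chernoff bound for the difference of two counts gives
$$\mathbb P\{\hat h(A)=y\}\le\exp\Big(-\bar n\big(\max_{y'}\sqrt{w_{A,y'}}-\sqrt{w_{A,y}}\big)^2\Big)\le\exp(-t_{A,y}/2).$$
The risk is a constant plus $\sum_Ad_{A,\hat h(A)}$, a sum of independent terms. Writing $A(x)$ for the cube containing $x$, we get
$$\bar n\operatorname{Var}R(\hat h)\le\sum_y\mathbb E_x\big[t_{A(x),y}\exp(-t_{A(x),y}/2)\big]. \tag{S.2}$$

We use two standard facts (Devroye et al., 1996, Chapter 6). First, $Nw_{A(x)}\to\infty$ in probability, since any fixed ball meets only $o(N)$ cubes. Second, $w_{A(x),y}/w_{A(x)}\to P(y\mid x)$ in $L^1$, by approximation with uniformly continuous functions.

Because $h^*(x)$ is unique, $t_{A(x),h^*(x)}=0$ with probability tending to one. For $y\ne h^*(x)$, $t_{A(x),y}\to\infty$ in probability. Bounded convergence shows that (S.2) tends to zero. It also gives
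$$\mathbb E\,P\{\hat h\ne h^*\}\le\mathbb E_x\sum_{y\ne h^*(x)}\exp(-t_{A(x),y}/2)\to0.\qquad∎$$

**Proof of Corollary 4.1.** Here $P_2$ is $P_1$ with its label reversed, and
$$P(y=1\mid x)-\tfrac12=(\pi_1-\pi_2)\big(P_1(y=1\mid x)-\tfrac12\big).$$
Thus $h^*$ is the Bayes classifier of $P_1$, with $\rho_1=R^*$ and $\rho_2=1-R^*$. Lemma 4.1 and Theorem 3.1 give the limits. If $R^*=0$, then $\rho=\pi_2$, so $2(1-\alpha)$ equals the bound of Corollary 2.2.

Now consider any cleaning method based on $D$. Given the other observations and any auxiliary randomness, its decision about one observation is a test of $P_1$ against $P_2$. The two success probabilities of such a test sum to at most
$$1+d_{\rm TV}(P_1,P_2)=1+\mathbb E_x|2P_1(y=1\mid x)-1|=2-2R^*.$$
Averaging over observations and using $\hat\pi_i\to\pi_i$ gives $\limsup\mathbb E[r_{\rm clean}+r_{\rm noise}]\le2-2R^*$. ∎

## References

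Azriel, D. and Schwartzman, A. (2015). The empirical distribution of a large number of correlated normal variables. *Journal of the American Statistical Association* 110.

Bahri, D., Jiang, H. and Gupta, M. (2020). Deep k-NN for noisy labels. arXiv:2004.12289.

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory* 57.

Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. *NeurIPS*. arXiv:2007.12671.

Brodley, C. E. and Friedl, M. A. (1999). Identifying mislabeled training data. *Journal of Artificial Intelligence Research* 11.

Cannings, T. I., Fan, Y. and Samworth, R. J. (2020). Classification with imperfect training labels. *Biometrika* 107.

Delattre, S. and Roquain, E. (2016). On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. *Bernoulli* 22.

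Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Feige, U. and Lellouche, A. (2020). Quantitative group testing and the rank of random matrices. arXiv:2006.09074.

Liu, Y., Jin, X. and Han, Y. (2026). Label noise cleaning for supervised classification via Bernoulli random sampling. arXiv:2603.14387.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV* 24. arXiv:1104.4631.

Saunshi, N., Gupta, A., Braverman, M. and Arora, S. (2023). Understanding influence functions and datamodels via harmonic analysis. *ICLR*. arXiv:2210.01072.

Wang, J. T. and Jia, R. (2023). Data Banzhaf: A robust data valuation framework for machine learning. *AISTATS*. arXiv:2205.15466.
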